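# The Exact Breakdown Point of Cadzow Denoising, and How to Move It to the Statistical Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadzow denoising, the core of standard reconstruction methods for finite-rate-of-innovation (FRI) signals, fails abruptly when the noise grows. Existing theory gives only sufficient conditions for success. We locate the failure exactly, for a fixed number $K$ of Diracs, Gaussian noise of level $\eta$, and $N\to\infty$ Fourier coefficients. The transition occurs when the $K$-th singular value of the lifted signal equals $\kappa\eta\sqrt{N\log N}$, where $\kappa$ is a sharp convolution constant determined by the shape of the lift. No assumption is made on separation or dynamic range. Above this point all Cadzow iterates have parametric accuracy. Below it no fixed number of iterations is consistent. We also determine the threshold of the best possible estimator. With the usual square lift, Cadzow denoising misses it by 1.38 dB for resolved Diracs and by an unbounded amount for colliding ones. Under a mild bound on the signal energy, one gating step before denoising removes the whole loss.

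## I. Introduction

FRI sampling [1], [2] recovers a periodic stream $\sum_{k=1}^K a_k\delta(t-t_k)$ from $N$ consecutive Fourier coefficients. These coefficients fill a Toeplitz matrix of rank $K$. With noisy data, Cadzow's algorithm [3] restores this structure by alternating rank truncation and averaging. In generalized FRI (GenFRI) [4], the coefficients are observed through a linear operator $G$, and the same denoiser drives Cadzow projected gradient descent [5] and its preconditioned version GCPGD [6].

All these methods have a breakdown point. It is usually attributed to a *subspace swap*, in which a noise direction displaces a signal direction in the truncated singular value decomposition [7]. Wei and Dragotti [8] obtained a necessary condition for a swap by comparing the $K$-th singular value $\sigma_K$ of the lifted signal with an estimate of the noise norm. Learning-based methods have been designed to operate beyond that point [9].

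Besson [6] proved that GCPGD succeeds when the noise is small compared with $\sigma_K$. In his experiments on colliding Diracs, the observed transition follows $\sigma_K$ once a single constant is fitted. This suggests three questions. Is the breakdown governed by $\sigma_K$ alone, with one constant for all configurations? Can later iterations repair a swap? Could another estimator do better?

Earlier results leave these questions open. Perturbation bounds for subspace methods [10], [11] and local theories of alternating projections [6], [12] give sufficient conditions. Sharp transitions are known for unstructured noise [13], but the lifted noise has only $N$ independent entries. The closest result concerns noise alone. After Meckes [14] found the order of the norm of a random Toeplitz matrix, Sen and Virág [15] found its exact constant in the square symmetric case.

This paper makes four contributions.

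- We show that the subspace swap is an all-or-nothing event at an explicit noise level, for every configuration of Diracs.
- We prove that this level is the breakdown point of the iterated denoiser and of GCPGD run for a fixed number of steps. The main new tool is an energy, localized near the Diracs, that the swap lowers and later iterations cannot restore.
- We find the threshold of the best estimator, and attain it with a gated version of Cadzow denoising.
- We compute the gap between the two thresholds. In particular, the square lift, which optimizes the sufficient condition of [6], is asymptotically worse for resolved Diracs than a thinner one.

Section II treats the swap and Section III the iterations. Section IV gives the statistical limit and explicit thresholds, and Section V concludes. Proofs are collected in the supplementary material.

## II. On the Subspace Swap

### A. Preliminaries

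After a shift of indices, the coefficients of the stream are
$$x^\star_r=\sum_{k=1}^K a_k\zeta_k^{\,r},\qquad \zeta_k=e^{-2\pi \mathrm i t_k},\qquad 0\le r<N,$$
with distinct $t_k\in\mathbb R/\mathbb Z$ and nonzero $a_k\in\mathbb C$. Reversing the columns of the Toeplitz lift changes neither its singular values nor the denoiser. We therefore use the Hankel form
$$T(x)=(x_{i+j})\in\mathbb C^{m\times p},\qquad m+p=N+1.$$
Let $\Gamma$ be diagonal, with $\Gamma_r$ the number of occurrences of $x_r$ in $T(x)$, and put $\|x\|_\Gamma=\|T(x)\|_F$. The spectral norm of a matrix is written $\|\cdot\|_2$.

Let $\Pi$ be the orthogonal projection onto Hankel matrices. Let $\widehat X$ be a best rank-$K$ approximation of $X$, with ties broken arbitrarily. One Cadzow cycle is $X\mapsto\Pi\widehat X$, and $H_n(x)$ is the generator of the matrix obtained from $T(x)$ after $n\ge1$ cycles. We write $X^\star=T(x^\star)$ and $\sigma_K=\sigma_K(X^\star)$.

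Throughout, $K$ is fixed, $N\to\infty$ and $p/N\to\lambda\in(0,1/2]$. The amplitudes, the locations and the noise level may depend on $N$ in any way. The symbols $o_P$ and $O_P$ refer to probability, and logarithms are natural.

**Assumption 1 (Input of the Denoiser).** The input is $x_0=x^\star+w+\xi$. The entries of $w$ are independent, centered, circular complex Gaussians with variances $\eta^2\rho_r$, where
$$\sum_r\rho_r=N,\qquad \max_{0<l<N}\Big|\frac1N\sum_r\rho_re^{2\pi\mathrm i lr/N}\Big|\to0.$$
The remainder may depend on $w$ and satisfies $\|T(\xi)\|_2=o_P(\eta\sqrt{N\log N})$.

**Remark 1 (Acquisition Models).** Let $y=Gx^\star+\epsilon\in\mathbb C^L$, with white circular Gaussian noise of variance $\eta_0^2$. Section S.I verifies Assumption 1 in three cases.

1. *Classical FRI:* $G=I$, $x_0=y$ and $\eta=\eta_0$.
2. *Irregular time samples:* $G_{lr}=e^{2\pi\mathrm i rs_l}$ with independent uniform $s_l$ and $L/(N\log N)\to\infty$. Here $x_0=G^\dagger y$ and $\eta^2=\eta_0^2/L$.
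3. *Compressive Fourier samples:* $G$ reads $L$ coefficients chosen independently and uniformly, with $L/\log N\to\infty$ and $\|x^\star\|_\infty=o(\eta_0)$. Here $x_0=(N/L)G^Hy$ and $\eta^2=N\eta_0^2/L$.

**Definition 1 (Noise Edge, Margin).** Let $\kappa(a,b)$ be the supremum of $\|u*v\|_{L^2}$ over unit vectors $u\in L^2[0,a]$ and $v\in L^2[0,b]$. Put $\kappa_\lambda=\kappa(1-\lambda,\lambda)$. The *noise edge* and the *margin* are
$$\nu=\kappa_\lambda\,\eta\sqrt{N\log N},\qquad \theta=\lim_{N\to\infty}\frac{\sigma_K}{\nu}\in[0,\infty].$$
We assume that this limit exists.

By Plancherel and Cauchy–Schwarz, $\kappa(1,1)^2$ is the largest squared $L^2$ norm of the autocorrelation of a unit vector of $L^2[0,1]$. Its value is $0.68698\ldots$ [16], [15]. Scaling gives $\kappa_{1/2}^2=0.34349\ldots$.

### B. The Swap Is All or Nothing

**Proposition 1.** *For every fixed $J\ge1$, $\sigma_J(T(w+\xi))/\nu\to1$ in probability.*

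*See Section S.I for the proof.*

This is a rectangular Gaussian counterpart of the theorem of Sen and Virág. Our short proof borrows their idea of passing to the Fourier basis and localizing there.

The lifted noise reaches its norm $\nu$ at rare peaks, while its action on any fixed direction is only $O_P(\eta\sqrt N)$. Signal and noise therefore compete without mixing.

**Theorem 1 (Sharp Subspace Swap).** *The largest principal angle between the column spaces of $X^\star$ and $\widehat{T(x_0)}$ tends in probability to $0$ if $\theta>1$, and to $\pi/2$ if $\theta<1$. The same holds for the row spaces.*

*See Section S.II for the proof.*

For unstructured noise, by contrast, the angle varies continuously across the transition [13].

## III. Breakdown of Cadzow Denoising and GCPGD

Theorem 1 concerns only the first truncation. To follow the iterations above the threshold, we need the local theory of [6], [12] with constants that survive both collisions and the limit $N\to\infty$.

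**Lemma 1 (Uniform Basin).** *There are $c,C>0$ with the following property, for all large $N$ and every stream of $K$ Diracs. If $\|x-x^\star\|_\Gamma\le c\sigma_K$, then $H_n(x)$ converges as $n\to\infty$, and*
$$\sup_n\|H_n(x)-x^\star\|_\Gamma\le C\|x-x^\star\|_\Gamma .$$

*See Section S.IV for the proof.*

Below the threshold there is a different difficulty. When Diracs are close, removing one singular component of $X^\star$ leaves a matrix that is not Hankel. Averaging can then regenerate part of the lost component. Our main result shows that this repair always remains incomplete.

**Theorem 2 (Exact Breakdown Point).** *Let Assumption 1 hold.*

1. *Success: If $\theta>1$, the Cadzow iterates converge with probability tending to one, and*
$$\sup_{n\ge1}\|H_n(x_0)-x^\star\|_\Gamma=O_P\big(\eta\sqrt N+\|T(\xi)\|_2\big)=o_P(\sigma_K).$$
2. *Failure: If $0<\theta<1$, then for every $n$ there is $c>0$ such that*
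$$\mathbb P\big(\|H_n(x_0)-x^\star\|_\Gamma\ge c\,\sigma_K\big)\to1 .$$
*If moreover $\|x^\star\|_\Gamma\le C_0\sigma_K$, any $c<1/(2C_0)$ works, whatever $n$ is.*

*See Section S.V for the proof.*

The error relative to $\sigma_K$ is the recovery criterion used in [6]. In classical FRI, the error jumps at $\theta=1$ from order $\eta\sqrt N$ to order $\eta\sqrt{N\log N}$. The smaller order is that of estimating a single amplitude at a known location.

GCPGD [6] has a relaxation $\alpha\in(0,1]$ and a step size with $0<2\tau\le\|G\Gamma^{-1/2}\|_2^{-2}$. It iterates
$$v_{k+1}=x_k-2\tau\Gamma^{-1}G^H(Gx_k-y),\qquad z_{k+1}=H_n(v_{k+1}),\qquad x_{k+1}=\alpha z_{k+1}+(1-\alpha)v_{k+1}.$$

**Corollary 1 (GCPGD).** *Suppose that $G$ has full column rank and bounded condition number, and that $x_0=G^\dagger y$ satisfies Assumption 1. Fix $\alpha$, $n$ and $k\ge1$. If $\theta>1$, then $\|z_k-x^\star\|_\Gamma=o_P(\sigma_K)$. If $0<\theta<1$, there is $c>0$ such that $\|z_k-x^\star\|_\Gamma\ge c\sigma_K$ with probability tending to one.*

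*See Section S.VI for the proof.*

## IV. The Statistical Limit

In this section the noise is white: $\rho_r=1$ and $\xi=0$.

### A. Gated Cadzow Denoising

**Definition 2 (Clusters).** A sequence of streams is *clustered* if its Diracs split into groups $c$, each with a reference Dirac at $t_c$, such that:

- $N(t_k-t_c)$ converges within each group;
- $N|t_c-t_{c'}|\to\infty$ for distinct groups.

Differences are taken on the circle. We write $x^\star=\sum_cx^c$ accordingly, and put
$$\beta=\lim_{N\to\infty}\ \min_c\frac{\|x^c\|_2^2}{\eta^2\log N}.$$

Every sequence has a clustered subsequence on which $\beta$ exists.

Cadzow denoising requires each *singular component* to stand above the highest noise peak. It is enough for each *cluster* to do so. The following algorithm exploits this through the time samples
$$(\mathcal Fx)_l=N^{-1/2}\sum_rx_re^{2\pi\mathrm i lr/N},\qquad l\in\mathbb Z/N\mathbb Z.$$

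> **Algorithm 1 (Gated Cadzow).** Input: $x_0$, $\eta$ and a radius $A$. Set $b=\lceil\sqrt{\log N}\rceil$.
> 1. Mark $l$ if the $\ell_2$ norm of $\mathcal Fx_0$ on $[l-b,l+b]$ exceeds $\eta(\sqrt{\log N}+\sqrt{2b+1}+2)$.
> 2. Set to zero all time samples farther than $A$ from every marked index.
> 3. Apply $\mathcal F^{-1}$, then $H_n$.

**Theorem 3 (Optimal Threshold).** *Consider a clustered sequence with $\theta>0$.*

1. *Achievability: If $\beta>1$ and $\|x^\star\|_2\le A\eta$ with $A=N^{o(1)}$, the $\Gamma$-error of Algorithm 1 is $o_P(\sigma_K)$, uniformly in $n$.*
2. *Converse: Suppose $\beta<1$, and translate the weakest cluster by a uniformly random multiple of $1/N$. Every estimator has $\Gamma$-error at least $\sigma_K/3$ with probability tending to one, even if it knows everything except the translation.*

*See Section S.VII for the proof.*

The gate is a scan statistic in the style of [17]. For a single Dirac, the level $\beta=1$ is the classical threshold of frequency estimation [18].

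### B. Explicit Thresholds

Let $\Delta$ be the minimum separation, and put
$$\mathrm{SNR}=\frac{N\min_k|a_k|^2}{\eta^2\log N},\qquad \Lambda(\lambda)=\frac{\kappa_\lambda^2}{\lambda(1-\lambda)}.$$

**Corollary 2.**

1. *Resolved Diracs: If $N\Delta\to\infty$, Cadzow denoising breaks down at $\mathrm{SNR}=\Lambda(\lambda)$, and the statistical limit is $\mathrm{SNR}=1$. Moreover $\Lambda(1/2)=1.3739\ldots$ and*
$$1<\frac{3-4\lambda}{3(1-\lambda)^2}\le\Lambda(\lambda)\le\frac1{1-\lambda}.$$
2. *A colliding pair: If $K=2$, $a_1=a_2$ and $N\Delta\to0$, Cadzow denoising breaks down at*
$$\mathrm{SNR}=\frac{36\,\Lambda(\lambda)}{\pi^4\lambda^2(1-\lambda)^2}\,(N\Delta)^{-4}.$$
*The constant is $8.12\ldots$ for the square lift. In this case $\beta=\infty$ whenever $\theta>0$.*

*See Section S.VIII for the proof.*

Three consequences follow. First, for resolved Diracs the square lift loses 1.38 dB. Every $\lambda<1/4$ is strictly better, and the loss vanishes as $\lambda\to0$.

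Second, for a colliding pair obeying the energy bound of Theorem 3, Algorithm 1 succeeds any fixed number of decibels below the Cadzow threshold. The breakdown that motivates [9] is therefore not a statistical barrier.

Third, the sufficient condition of [6, Corollary 3] asks for $\min_k|a_k|$ of order $\eta$. Under Gaussian noise, this exceeds the true threshold by a factor of order $N/\log N$ in power.

## V. Conclusion

The breakdown of Cadzow denoising depends on the Dirac stream only through $\sigma_K$, and it occurs exactly at the noise edge. The statistical limit depends on a different quantity, the energy of the weakest cluster. Gating closes the gap between the two.

These results are asymptotic in $N$ for fixed $K$. The relevant scales differ only by $\sqrt{\log N}$, so the transition may be broad at small $N$. The failure statements cover every fixed number of iterations. We have not proved them when that number grows rapidly with $N$.

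---

# Supplementary Material

For a matrix $M$ of rank $k$, let $\mathcal P_M^\perp E$ be $E$ projected on both sides onto the orthogonal complements of the column and row spaces of $M$. Put $\mathcal P_M=I-\mathcal P_M^\perp$. We use the exterior-sphere inequality from [6, proof of Lemma 1]. If $Z=\mathcal P_M^\perp Z$ and $\operatorname{rank}M'\le k$, then
$$\operatorname{Re}\langle Z,M'-M\rangle\le\frac{\|Z\|_2}{2\sigma_k(M)}\|M'-M\|_F^2. \tag{S1}$$
It holds because $M$ is a best rank-$k$ approximation of $M+\sigma_k(M)Z/\|Z\|_2$. In particular,
$$\|\mathcal P_M^\perp(M'-M)\|_F\le\frac{\|M'-M\|_F^2}{2\sigma_k(M)}. \tag{S2}$$
Since $\|X-\widehat X\|_2\le\|X-X^\star\|_2$, we also have
$$\|\Pi\widehat X-X^\star\|_F\le\|\widehat X-X^\star\|_F\le2\sqrt{2K}\,\|X-X^\star\|_2. \tag{S3}$$
We write $W=T(w+\xi)$ and $Y=X^\star+W$.

## S.I. Proof of Proposition 1 and Remark 1 (The Noise Edge)

By Weyl's inequality we may take $\xi=0$. Let $\omega=e^{-2\pi\mathrm i/N}$ and $g=\mathcal Fw$. For unit vectors $u\in\mathbb C^m$ and $v\in\mathbb C^p$, put $U_l=N^{-1/2}\sum_iu_i\omega^{li}$, and define $V_l$ likewise. Then
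$$u^{\mathsf T}T(w)v=\sqrt N\sum_lg_lU_lV_l .$$
This identity is deterministic, and it shows that every $x$ satisfies
$$\|T(x)\|_2\le\sqrt N\,\|\mathcal Fx\|_\infty. \tag{S4}$$

*Upper bound.* Fix $0<\delta<\lambda$. Set $d=\lfloor\delta N\rfloor$, $b=\lceil\delta^{-2}\rceil$ and $\chi_l=(Nd)^{-1/2}\sum_{r<d}\omega^{lr}$. Then $\sum_l|\chi_l|^2=1$ and $\sum_{|l|>b}|\chi_l|^2\le N/(2db)$.

Put $U^j_l=\chi_lU_{j+l}$ and $V_l^j=\chi_lV_{j+l}$. Let $g_*$ be the largest $\ell_2$ norm of $g$ on $2b+1$ consecutive indices. Inserting $\sum_l|\chi_l|^2=1$ and separating the terms with $|l|\le b$ gives
$$\Big|\sum_lg_lU_lV_l\Big|\le g_*\Big(\sum_j\|U^jV^j\|_2+\frac N{2db}\Big). \tag{S5}$$

The vector $U^j$ is the transform of
$$u^j=(Nd)^{-1/2}\,\mathbf 1_{[0,d)}*(u_i\omega^{ji})_i,$$
which has length $m+d-1\le N$. We have $\sum_j\|u^j\|_2^2=1$. If $\nabla$ denotes the first difference, we also have $\sum_j\|\nabla u^j\|_2^2\le4/d$. Define $v^j$ in the same way.

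Now $\sqrt N\|U^jV^j\|_2$ is the norm of the cyclic convolution of $u^j$ and $v^j$. At most $2d$ entries of the ordinary convolution $h=u^j*v^j$ wrap around, and each has modulus at most $\|u^j\|_2\|v^j\|_2$.

Replace $u^j$ and $v^j$ by step functions of mesh $1/N$ with the same norms. Their convolution is the piecewise linear interpolant of $h$. It differs from the piecewise constant interpolant, in $L^2$, by at most
$$N^{-1/2}\|\nabla h\|_2\le\|\nabla u^j\|_2\|v^j\|_2 .$$
Summing over $j$ with Cauchy–Schwarz,
$$\sum_j\|U^jV^j\|_2\le\kappa\Big(\frac{m+d}N,\frac{p+d}N\Big)+\frac2{\sqrt d}+\sqrt{\frac{2d}N}.$$

The function $\kappa$ is monotone and homogeneous of degree $1/2$, hence continuous. By Assumption 1, the covariance of $g$ on each window is $\eta^2(I+o(1))$. A union bound gives $g_*\le(1+o_P(1))\eta\sqrt{\log N}$. Letting $N\to\infty$ and then $\delta\to0$ in (S5) yields $\|T(w)\|_2\le(1+o_P(1))\nu$.

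*Lower bound.* Take unit vectors $\phi\in C_c^\infty(0,1-\lambda)$ and $\psi\in C_c^\infty(0,\lambda)$, and let $h=\phi*\psi$. Put
$$u_i^{(l)}=N^{-1/2}\phi(i/N)\omega^{li},\qquad v_j^{(l)}=N^{-1/2}\psi(j/N)\omega^{lj},\qquad Z_l=u^{(l)\mathsf T}T(w)v^{(l)}.$$
Uniformly in $l$ and $l'$,
$$\frac{\mathbb E Z_l\overline{Z_{l'}}}{\eta^2N}=\frac1N\sum_r\rho_r|h(r/N)|^2\omega^{(l-l')r}+o(1).$$
Expand $|h|^2$ in its absolutely convergent Fourier series. By Assumption 1, the right side tends to $\|h\|_{L^2}^2$ when $l=l'$. It tends uniformly to zero when the cyclic distance between $l$ and $l'$ is at least $\log N$.

Choose $J$ arcs of indices whose lengths and mutual distances are proportional to $N$. Each contains $N^{1-o(1)}$ indices spaced by at least $\log N$. By Slepian's inequality, each arc contains an $l$ with
$$\operatorname{Re}Z_l\ge(1-o_P(1))\|h\|_{L^2}\,\eta\sqrt{N\log N}.$$
The $J$ selected vectors $u^{(l)}$ are asymptotically orthonormal, and so are the $v^{(l)}$. Ky Fan's principle bounds the sum of the first $J$ singular values from below by $J$ times this quantity. Let $\|h\|_{L^2}\to\kappa_\lambda$. Together with the upper bound, this proves the proposition.

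*Remark 1.* The first case is immediate.

In the second case, the matrix Chernoff inequality [19] gives $\|G^HG/L-I\|_2=o_P(1)$. Write $G^\dagger\epsilon=(G^HG/L)^{-1/2}w$, where $w$ is white with variance $\eta^2$. Given $G$, the time samples of $\xi=G^\dagger\epsilon-w$ are Gaussian with variances $o(\eta^2)$. Now apply (S4).

In the third case, $\rho_r$ is $N/L$ times the number of draws of $r$, and $\xi_r=(\rho_r-1)x_r^\star$. Hoeffding's inequality bounds the Fourier coefficients in Assumption 1 by $O_P(\sqrt{\log N/L})$. It also gives
$$\|\mathcal F\xi\|_\infty=O_P\big(\|x^\star\|_\infty\sqrt{N\log N/L}\big)=o_P(\eta\sqrt{\log N}).$$
Condition on the draws and apply (S4). ∎

## S.II. Proof of Theorem 1 (Sharp Subspace Swap)

For a deterministic unit vector $v$, we have $\mathbb E\|T(w)v\|_2^2\le\eta^2N$. The same holds on the left. Hence every deterministic orthogonal projector $Q$ of rank $k$ satisfies
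$$\|QW\|_F=O_P\big(\sqrt k\,(\eta\sqrt N+\|T(\xi)\|_2)\big), \tag{S6}$$
and likewise on the right.

Let $\theta>1$. For some $\delta>0$, we have $\|W\|_2\le(1-\delta)\sigma_K$ with probability tending to one. Put $E=\widehat Y-X^\star$. Optimality of $\widehat Y$ and (S1) give
$$\|E\|_F^2\le2\operatorname{Re}\langle W,E\rangle\le(1-\delta)\|E\|_F^2+2\|\mathcal P_{X^\star}W\|_F\|E\|_F .$$
Therefore
$$\|\widehat Y-X^\star\|_F\le\frac2\delta\|\mathcal P_{X^\star}W\|_F=O_P\big(\eta\sqrt N+\|T(\xi)\|_2\big). \tag{S7}$$
The sine of either largest angle is at most $\|E\|_2/\sigma_K=o_P(1)$.

Let $\theta<1$. Since $X^\star$ has rank $K$, Proposition 1 gives
$$\sigma_K(Y)\ge\sigma_{2K}(W)=(1-o_P(1))\nu .$$
Let $(u,v)$ be the $K$-th singular pair of $X^\star$, and write $\widehat Y=\widehat U\widehat\Sigma\widehat V^H$. Put $a=\widehat U^Hu$ and $b=\widehat V^Hv$. By (S6),
$$\widehat\Sigma b=\widehat U^HYv=\sigma_Ka+o_P(\nu),\qquad \widehat\Sigma a=\widehat V^HY^Hu=\sigma_Kb+o_P(\nu).$$
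Adding the norms gives $(1-\theta-o_P(1))(\|a\|_2+\|b\|_2)=o_P(1)$. Thus $a,b\to0$, which proves the theorem.

It also follows that $u^H\widehat Y=o_P(\nu)$. We record the consequence
$$\|u^H(Y-\widehat Y)\|_2=\sigma_K+o_P(\nu). \tag{S8}$$
∎

## S.III. Two Lemmas on Clusters

This section is deterministic. We work along a clustered subsequence, and write $\zeta_c=e^{-2\pi\mathrm i t_c}$.

A *packet* at $c$ is a sequence of vectors with entries $N^{-1/2}\zeta_c^{\,r}\phi_N(r/N)$, where $\phi_N$ converges in $C^1[0,1]$. The limit is its *shape*. For an interval of integers $I$ and $|\zeta|=1$, summation by parts gives
$$\Big|\sum_{r\in I}\zeta^r\phi(r/N)\Big|\le\frac{C(\|\phi\|_\infty+\|\phi'\|_\infty)}{|1-\zeta|}. \tag{S9}$$
Hence packets at different clusters are asymptotically orthogonal.

For $D\ge1$, let $\mathcal V_D$ be the span of the sequences $r^d\zeta_k^r$ with $d<D$ and $k\le K$. Let $Q_D$ project columns onto the restriction of $\mathcal V_D$ to length $m$. Let $Q_D'$ do the same for rows, with length $p$. In particular, $Q_1$ and $Q_1'$ project onto the column and row spaces of $X^\star$.

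For $k$ in cluster $c$, put $\mu_k=-2\pi\mathrm iN(t_k-t_c)$. Take the successive divided differences of $\mu\mapsto e^{\mu s}$ at these points, each repeated $D$ times. They converge in $C^1$ to a basis of solutions of
$$q_c(\partial)^D\phi=0,\qquad q_c(\mu)=\prod_{k\in c}(\mu-\lim\mu_k).$$
These solutions are independent on every interval, so the Gram matrices have nonsingular limits. Thus, for fixed $D$, the ranges of $Q_D$ and $Q_D'$ have asymptotically orthonormal bases of packets.

Let $E=T(e)$ be a sequence of Hankel matrices, bounded in Frobenius norm. Consider the step functions equal to $N\zeta_c^{-r}e_r$ on $[r/N,(r+1)/N)$. Along a subsequence they converge weakly in $L^2_{\rm loc}(0,1)$. We call the limits $f_c$ the *profiles* of $E$. By weak lower semicontinuity, they have finite norm
$$\|f\|_\gamma^2:=\int_0^1|f(s)|^2\min(s,\lambda,1-s)\,ds=\int_0^{\lambda}\!\!\int_0^{1-\lambda}|f(s+t)|^2\,ds\,dt .$$

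**Lemma 2 (Localization).** *Let $E$ be as above. For each fixed $D$,*
$$\limsup_N\|Q_DE\|_F^2\le\sum_c\|f_c\|_\gamma^2, \tag{S10}$$
*and the same holds for $EQ_D'$. Moreover,*
$$\lim_{D\to\infty}\limsup_N\|(I-\Pi)(Q_DE)\|_F=0. \tag{S11}$$

*Proof.* Let $u$ be a packet at $c$ with shape $\phi$. For $0<t<\lambda$, weak convergence gives
$$\sqrt N\,\big|(u^HE)_{\lfloor Nt\rfloor}\big|\to\Big|\int_0^{1-\lambda}\overline{\phi(s)}f_c(s+t)\,ds\Big| .$$
By Cauchy–Schwarz,
$$N|(u^HE)_j|^2\le C\sum_{i<m}\Gamma_{i+j}^{-1}\le C'\Big(1+\log\frac N{\min(j+1,p-j)}\Big).$$
This bound is uniformly integrable in $j/N$. So $\|u^HE\|_2$ converges to the $L^2(0,\lambda)$ norm of the pointwise limit. Summing over a basis of packets and applying Bessel's inequality proves (S10). Rows are treated in the same way.

For (S11), choose polynomials $\tilde f_c$ with $\sum_c\|f_c-\tilde f_c\|_\gamma^2\le\varepsilon^2$. Let $\tilde E$ be the Hankel matrix generated by $N^{-1}\sum_c\zeta_c^r\tilde f_c(r/N)$. Its profiles are the $\tilde f_c$, by (S9). Once $D$ exceeds their degrees, $Q_D\tilde E=\tilde E$. Applying (S10) to $E-\tilde E$ gives $\limsup_N\|Q_DE-\tilde E\|_F\le\varepsilon$. ∎

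The next lemma handles unbounded dynamic range. Its construction is a form of balanced truncation [20].

**Lemma 3 (Removing Large Components).** *Suppose that exactly $k_0$ singular values of $X^\star$ tend to infinity and the others stay bounded. Along a subsequence, there are Hankel matrices $B$ of rank at most $k_0$ with $\|X^\star-B\|_F=O(1)$.*

*Proof.* Different clusters have asymptotically orthogonal column spaces and row spaces. So the nonzero singular values of $X^\star$ agree, up to factors $1+o(1)$, with those of the matrices $T(x^c)$ taken together. It therefore suffices to treat one cluster, and by modulation we may take $\zeta_c=1$.

Write the reduced singular value decomposition as $X^\star=U\Sigma V^{\mathsf T}$, and denote the rows of $U$ and $V$ by $U_i$ and $V_j$. Differentiation has a bounded matrix in the divided-difference basis. Hence
$$U_{i+1}=U_i(I+F/N),\qquad V_{j+1}=V_j(I+F'/N),$$
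with $F,F'$ bounded and $\|U_0\|_2,\|V_0\|_2=O(N^{-1/2})$. The Hankel identity gives $F\Sigma=\Sigma F'^{\mathsf T}$. Consequently $x_r^\star=U_0s_r$, where
$$s_r=(I+F/N)^r\,\Sigma V_0^{\mathsf T}=\Sigma\,(I+F'^{\mathsf T}/N)^rV_0^{\mathsf T}.$$

Split the coordinates into block 1, where $\Sigma$ diverges, and block 2, where it is bounded. The second expression shows that $s_{r,2}=O(N^{-1/2})$ for $r<N$. The first gives
$$s_{r+1,1}=(I+F_{11}/N)s_{r,1}+F_{12}s_{r,2}/N .$$
Thus $s_{r,1}$ differs from $\tilde s_r=(I+F_{11}/N)^rs_{0,1}$ by $O(N^{-1/2})$. The sequence $U_{0,1}\tilde s_r$ generates a Hankel matrix of rank at most $k_0$. It differs from $x_r^\star$ by $O(1/N)$ uniformly in $r$, which proves the claim. ∎

## S.IV. Proof of Lemma 1 (Uniform Basin)

*Step 1: a uniform angle.* We claim that there is $a>0$ with the following property, for all large $N$ and every stream. The restriction of $\mathcal P_{X^\star}^\perp$ to Hankel matrices has at most $2K$ singular values below $2a$.

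Otherwise, along a clustered sequence, there are $2K+1$ orthonormal Hankel matrices $E$ with $\mathcal P_{X^\star}^\perp E\to0$. Extract their profiles. For $\phi\in C_c^\infty(0,1-\lambda)$ and $\psi\in C_c^\infty(0,\lambda)$, set
$$u_i=N^{-1/2}\zeta_c^{-i}\,(q_c(-\partial)\phi)(i/N),\qquad v_j=N^{-1/2}\zeta_c^{-j}\,(q_c(-\partial)\psi)(j/N).$$
Integration by parts and (S9) give $u^{\mathsf T}Q_1\to0$ and $Q_1'v\to0$. Hence $u^{\mathsf T}Ev\to0$, that is,
$$\int f_c\cdot q_c(-\partial)^2(\phi*\psi)=0 .$$
The functions $\phi*\psi$ include all translates of narrow mollifiers near any point of $(0,1)$. So $q_c(\partial)^2f_c=0$ in the sense of distributions.

The tuples $(f_c)$ therefore lie in a space of dimension $2K$. Some fixed unit combination $E$ of the $2K+1$ matrices has zero profiles. By (S10), $\mathcal P_{X^\star}E\to0$. Then $E\to0$, a contradiction.

*Step 2: tangent directions.* We use Kronecker's theorem in its finite form [21]. For $K<\min(m,p)$, the matrix $T(x)$ has rank at most $K$ if and only if some nonzero $q\in\mathbb C^{K+1}$ satisfies
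$$(q\star x)_r:=\sum_iq_ix_{r+i}=0,\qquad 0\le r<N-K.$$

Let $B=T(x)$ have rank exactly $K$. Then $q$ is unique up to scale, since the shifts of two independent such filters would span a kernel of dimension greater than $p-K$. The map $x\mapsto q\star x$ is onto. By the implicit function theorem, every solution of $\dot q\star x+q\star\dot x=0$ is the velocity of a curve of solutions.

These pairs form a space of dimension $2K+1$. The velocities $T(\dot x)$ form a space of dimension $2K$, which lies in the kernel of $\mathcal P_B^\perp$.

*Step 3: contraction.* Let $X$ be Hankel with $\|X-X^\star\|_F\le\delta\sigma_K$, where $\delta$ is small in terms of $a$. Let $B$ be a nearest Hankel matrix of rank at most $K$. Put $E=X-B$ and $R=X-\widehat X$.

Since $\|B-X^\star\|_F\le2\delta\sigma_K$, the matrix $B$ has rank $K$, and $\mathcal P_B^\perp$ differs from $\mathcal P_{X^\star}^\perp$ by $O(\delta)$. By minimality, $E$ is orthogonal to the velocities of Step 2. Step 1 then gives $\|\mathcal P_B^\perp E\|_F\ge a\|E\|_F$.

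We have $\|R\|_F\le\|E\|_F$ and $\|\widehat X-B\|_F\le2\|E\|_F$. By (S2),
$$\|R\|_F\ge a\|E\|_F-\frac{2\|E\|_F^2}{\sigma_K(B)}\ge\frac a2\|E\|_F .$$
Applying (S1) at $\widehat X$,
$$\|\Pi\widehat X-B\|_F^2\le\|E\|_F^2-\|R\|_F^2+2\operatorname{Re}\langle R,B-\widehat X\rangle\le\Big(1-\frac{a^2}4+O(\delta)\Big)\|E\|_F^2 .$$

Inside the ball, each cycle thus contracts the distance to the Hankel matrices of rank at most $K$ by a fixed factor. It moves $X$ by at most that distance. An orbit starting in a sufficiently smaller concentric ball never leaves the larger one, and its length is $O(\|X-X^\star\|_F)$. ∎

## S.V. Proof of Theorem 2 (Exact Breakdown Point)

*Success.* By (S7), the first iterate satisfies the stated bound. Lemma 1 extends it to all later iterates and gives convergence.

*Failure.* Rescale so that $\nu=1$. By Proposition 1, (S6) and (S8), there are events $\Omega_N$ of probability tending to one, and deterministic $D_N\to\infty$, such that uniformly on $\Omega_N$:
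$$\|W\|_2\le2,\qquad \|Q_{D_N}W\|_F=o(1),\qquad \|Q_1(Y-\widehat Y)\|_F\ge\theta-o(1).$$
It suffices to take any subsequence and any outcomes in $\Omega_N$, and to bound the error from below along a further subsequence. The rest of the proof is deterministic.

Pass to a clustered subsequence on which every singular value of $X^\star$ has a limit in $[0,\infty]$. Let $k_0<K$ of these limits be infinite. Take $B$ from Lemma 3, with $B=0$ if $k_0=0$. For a fixed $D\ge1$, write $Q=Q_D$ and define the *local energy*
$$\mathcal E(X)=\|Q(X-B)\|_F^2 .$$
In Steps 1 and 2, $X$ is any sequence with $\|X-X^\star\|_2=O(1)$, and $R=X-\widehat X$.

*Step 1: truncation lowers the local energy.* We claim that
$$\mathcal E(\widehat X)=\mathcal E(X)-\|QR\|_F^2+o(1). \tag{S12}$$
Let $S_1$ and $S_2$ project onto the orthogonal complements of the column and row spaces of $\widehat X$. Then $R=S_1X=XS_2$, so $\langle QX,R\rangle=\|QR\|_F^2$. Expanding the square reduces (S12) to $\langle QB,R\rangle\to0$. This is trivial if $k_0=0$.

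Otherwise, let $X^\sharp=U\Sigma V^H$ consist of the first $k_0$ singular components of $X^\star$. Both $R$ and $X-X^\sharp$ are bounded in spectral norm. Hence so are $S_1X^\sharp$ and $X^\sharp S_2$. Since $\Sigma^{-1}\to0$,
$$S_1U\to0,\qquad V^HS_2\to0,\qquad S_1X^\sharp S_2=(S_1X^\sharp)VV^HS_2\to0 .$$
The difference $B-X^\sharp$ is bounded. By (S2) at $X^\sharp$,
$$B=X^\sharp+UC_1+C_2V^H+o(1)$$
with $C_1,C_2$ bounded. Because $QU=U$, it follows that $S_1QBS_2\to0$. This matrix has rank at most $K$, and $\|R\|_2=O(1)$. Therefore $\langle QB,R\rangle=\langle S_1QBS_2,R\rangle\to0$.

*Step 2: averaging does not raise it.* Put $Z=\widehat X-B$ and $E=\Pi Z=\Pi\widehat X-B$. Both are bounded in Frobenius norm by (S3). Extract the profiles of $E$. We have
$$\|QE\|_F^2=\langle Z,\Pi(QE)\rangle\le\|QZ\|_F\|QE\|_F+\|Z\|_F\,\|(I-\Pi)(QE)\|_F .$$
By (S11), for any $\varepsilon>0$ and all sufficiently large $D$,
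$$\mathcal E(\Pi\widehat X)\le\mathcal E(\widehat X)+\varepsilon+o(1). \tag{S13}$$

*Step 3: the loss persists.* Let $X_0=Y$ and $X_{j+1}=\Pi\widehat X_j$. By (S3), Steps 1 and 2 apply to $X_0,\dots,X_{n-1}$, with one common $D$.

Since $QW\to0$, we have $\mathcal E(X_0)=\mathcal E(X^\star)+o(1)$. The first truncation removes at least $\theta^2-o(1)$. Hence
$$\mathcal E(X_n)\le\mathcal E(X^\star)-\theta^2+n\varepsilon+o(1).$$
The triangle inequality now gives
$$\|X_n-X^\star\|_F\ge\sqrt{\mathcal E(X^\star)}-\sqrt{\mathcal E(X_n)}\ge\frac{\theta^2-n\varepsilon-o(1)}{2\|X^\star-B\|_F}. \tag{S14}$$
The denominator is bounded and $\varepsilon$ is arbitrary. This proves the failure statement.

If $\|x^\star\|_\Gamma\le C_0\sigma_K$, then $B=0$, and the lower limit of the error is at least $\theta/(2C_0)$. ∎

## S.VI. Proof of Corollary 1 (GCPGD)

Since $G^Hy=G^HGx_0$, the gradient step is
$$d_k:=v_{k+1}-x_k=\Gamma^{-1}M(x_0-x_k),\qquad M=2\tau G^HG.$$
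Because $\Gamma_0=1$, the norm of $M$ is at most the squared condition number of $G$. Hence $d_0=0$ and
$$\|d_k\|_\Gamma\le\|\Gamma d_k\|_2\le C\|x_0-x_k\|_2 .$$
Also $\|e\|_2\le\sqrt2\|T(e)\|_2$ for every $e$, as the first column and last row show.

Let $\theta>1$. Then $\|w+\xi\|_2=o_P(\sigma_K)$. Suppose that $x_k-x^\star$ equals $(1-\alpha)^k(w+\xi)$ up to $o_P(\sigma_K)$ in $\Gamma$-norm. Then $\|d_k\|_\Gamma=o_P(\sigma_K)$. The inequality in (S7) and Lemma 1 apply to $v_{k+1}$, and give $\|z_{k+1}-x^\star\|_\Gamma=o_P(\sigma_K)$. This closes the induction.

Let $0<\theta<1$, and use the setting of Section S.V. By induction and (S3), the lifted errors of the finitely many iterates are bounded in spectral norm. So $\|\Gamma d_k\|_2=O(1)$. Since $\Gamma_r$ has order $N$ away from the endpoints, $T(d_k)$ has zero profiles. By (S10), the gradient steps change $\mathcal E$ by $o(1)$.

The first denoising step lowers $\mathcal E$ by $\theta^2$, up to $O(\varepsilon)+o(1)$. By convexity of $\mathcal E$, together with (S12) and (S13), every later iterate retains a deficit of at least $\alpha\theta^2-O(\varepsilon)-o(1)$. We conclude as in (S14). ∎

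## S.VII. Proof of Theorem 3 (Optimal Threshold)

The packet bases of Section S.III and (S9) give
$$|(\mathcal Fx^c)_l|\le\frac{C\|x^c\|_2}{1+|l-Nt_c|},\qquad \|x^c\|_2\le(1+o(1))\|x^\star\|_2, \tag{S15}$$
with cyclic distances.

*Achievability.* By Gaussian concentration, the noise on one window has norm above $\eta(\sqrt{2b+1}+t)$ with probability at most $e^{-t^2}$. Take $t=\sqrt{\log N}+1$. With probability tending to one, the signal then has norm at least $\eta$ on every marked window.

At most $(2b+1)A^2$ windows have this property. The retained samples therefore lie in a deterministic set of size $N^{o(1)}$. On that set the noise is uniformly $o_P(\eta\sqrt{\log N})$.

Next, pass to a subsequence on which all ratios $N|t_c-t_{c'}|/A$ converge in $[0,\infty]$. Group together the clusters for which this limit is zero. Let $c$ be the strongest cluster of a group.

By (S15), a window of fixed size around $Nt_c$ contains an arbitrarily large fraction of the norm of $\mathcal Fx^c$. On that window:

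- the other clusters of the group contribute $o(\|x^c\|_2)$;
- the clusters of other groups contribute $O(\eta)$;
- the noise contributes $O_P(\eta)$.

Since $\beta>1$, the index nearest to $Nt_c$ is marked with probability tending to one.

Every discarded sample is then at distance at least $(1-o(1))A$ from all clusters. By (S15), the signal there is $O(\eta)$. So the gated vector $\tilde x$ satisfies $\|\mathcal F(\tilde x-x^\star)\|_\infty=o_P(\eta\sqrt{\log N})$. By (S4) and $\theta>0$, we get $\|T(\tilde x)-X^\star\|_2=o_P(\sigma_K)$. Now apply (S3) and Lemma 1.

*Converse.* Let $c$ be the weakest cluster. Let $\mathbb P_l$ be the law of the data when it is translated by $l/N$, and let $\mathbb P_\varnothing$ be the law when it is absent. Let $\mathcal A_l$ be the event that the estimate lies within $\|x^c\|_\Gamma/2$ of the $l$-th signal.

By (S9), the $\Gamma$-inner product of the translates $l$ and $l'$ is $O(\|x^c\|_\Gamma^2/|l-l'|)$. Hence each outcome belongs to only $O(1)$ of the events $\mathcal A_l$.

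Under $\mathbb P_l$, the variable $\log(d\mathbb P_l/d\mathbb P_\varnothing)$ is Gaussian with mean $\|x^c\|_2^2/\eta^2$ and variance twice that mean. For $\beta<\beta'<1$, the likelihood ratio exceeds $N^{\beta'}$ with probability $o(1)$. Therefore
$$\frac1N\sum_l\mathbb P_l(\mathcal A_l)\le o(1)+N^{\beta'-1}\sum_l\mathbb P_\varnothing(\mathcal A_l)\to0 .$$
Finally, $\sigma_K\le(1+o(1))\|x^c\|_\Gamma$, by the comparison of singular values in the proof of Lemma 3. ∎

## S.VIII. Proof of Corollary 2 (Explicit Thresholds)

If $N\Delta\to\infty$, every cluster is a single Dirac, and the normalized Vandermonde columns are asymptotically orthonormal. Hence $\sigma_K\sim\min_k|a_k|\sqrt{mp}$. This gives $\theta^2=\lim\mathrm{SNR}/\Lambda(\lambda)$ and $\beta=\lim\mathrm{SNR}$.

Young's inequality gives $\kappa_\lambda^2\le\lambda$. Constant test functions give $\kappa_\lambda^2\ge\lambda-\lambda^2/(3(1-\lambda))$. These are the stated bounds on $\Lambda$.

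For the pair, the Gram determinant of the two Vandermonde columns of length $m$ is asymptotic to $\pi^2\Delta^2m^4/3$, and likewise for $p$. Thus
$$\sigma_1\sigma_2\sim\frac{\pi^2}{3}|a_1|^2\Delta^2(mp)^2,\qquad \sigma_1\sim2|a_1|\sqrt{mp}.$$
It follows that $\sigma_2\sim(\pi^2/6)|a_1|\Delta^2(mp)^{3/2}$. Setting $\sigma_2=\nu$ gives the threshold. Since $\|x^\star\|_2^2\sim4N|a_1|^2$ and $N\Delta\to0$, any $\theta>0$ forces $\beta=\infty$. ∎
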